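# A Gibbs-Based BIC for Random Features: Bounded Error and the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical Bayesian Information Criterion (BIC) matches the log marginal likelihood up to a bounded term. For over-parameterized random feature (RF) models, Chen, Bu and Wornell obtained a Gibbs-based penalty with error $o(n)$, for a restricted class of activations, proportional dimensions and a fixed regularization parameter $\lambda$. We give an explicit penalty with error $O(1)$ in that setting. It applies to every non-affine activation with finite Gaussian moments, and it requires only that the smaller of the sample size $n$ and the width $p$ be at most a multiple of the input dimension. Our bound covers every $\lambda>0$. For polynomial activations it is uniform in $\lambda$: the error is bounded away from the interpolation threshold and is $O(\log n)$ at it. We show that this logarithm is attained by proving a central limit theorem for the log-determinant of the square feature matrix.

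## 1 Introduction

The classical justification of the BIC is its precision. With $p$ fixed and $n\to\infty$, the penalty $\frac p2\log n$ gives the log marginal likelihood up to $O(1)$ [2], and hence gives Bayes factors up to bounded multiples. The underlying Laplace approximation fails when $p$ is comparable to $n$ or larger.

Chen, Bu and Wornell [1] proposed to use the KL divergence between the Gibbs posterior and the prior as the penalty. Their main result, [1, Theorem 3], evaluates this divergence for the RF model up to $o(n)$. It requires $\mathbb Ef=\mathbb Ef'=0$ for the activation $f$, which excludes ReLU and the sigmoid. It also requires $n$, $p$ and the input dimension $d$ to be proportional, and the prior variance to be $\sigma^2/(\lambda n)$ with $\lambda$ fixed. A prior that does not shrink with $n$ is therefore excluded.

To recover the classical precision, we compare the determinant in the marginal likelihood with its expectation, which can be computed exactly. Their ratio is a product of martingale factors that can be controlled without a lower bound on $\lambda$.

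Our contributions are as follows.

1. For matrices with independent columns and dependent entries, we estimate the regularized log-determinant and the degrees of freedom at every aspect ratio and every regularization level (Proposition 1).
2. We verify the required concentration property for RF models without any smoothness of the activation (Proposition 2).
3. We evaluate the KL penalty and the log marginal likelihood whenever $\min(n,p)=O(d)$ (Theorem 1). The error is $O(1)$ for fixed $\lambda$ and at most $O(\log n)$ for polynomially small $\lambda$, including at $p=n$.
4. For polynomial activations, we find the limit law of the error at $p=n$, $\lambda\downarrow0$ (Theorem 2). It shows that the logarithm in Theorem 1 cannot be removed.

**Related Work.** The limiting spectrum of RF matrices is known for general activations [3, 4, 5], and Mei and Montanari [6] compute limiting log-determinants in their analysis of the test error. Thus the leading order of our penalty, for fixed $\lambda$ and proportional dimensions, is not new. What we add is the precision and the range of validity. Bayesian uncertainty in RF models is studied in [7], and an information criterion for interpolating models is proposed in [8].

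The closest quantitative results are the local laws of Fan, Ma, Paquette and Wang [9] and of Ma and Misiakiewicz [10], which also rest on concentration of quadratic forms. They resolve local scales and eigenvectors, which we do not. However, they lose a factor $n^{\epsilon}$, assume centered columns and $n\asymp p$, and keep the spectral parameter away from the origin. Their approximation also involves the column covariance, which in the RF model is itself random. Dimension-free equivalents for the test error appear in [11, 12]. The RF bounds in [12] have relative error $\tilde O(n^{-1/2}+p^{-1/2})$ and deteriorate as $\lambda\to0$.

Fluctuations of order one for fixed test functions are known for independent entries [13] and for certain isotropic columns [14]. The logarithmic law for square determinants goes back to Girko. It is proved for independent entries in [15, 16, 17] and for $\ell_p$-radial columns in [18]. We know of no earlier version for nonlinear feature matrices.

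Our proofs borrow several ideas. The stability of expected determinants is due to Marcus, Spielman and Srivastava [19], and expected determinants are applied to double descent in [20]. Cheng and Montanari [11] use a related sample-by-sample martingale for resolvents. Our kernel expansion refines the linearization of El Karoui [21], and Theorem 2 uses Girko's method of perpendiculars, as in [15, 16].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm, with $q\ge2$. The entrywise product is $\circ$, and $\varepsilon\sim\mathcal N(0,1)$. Constants $c,C>0$ may change between lines but never depend on the dimensions or on $\lambda$.

### 2.1 Random Feature Model and Gibbs Posterior

We use the model of [1]. The independent matrices $X\in\mathbb R^{n\times d}$ and $F\in\mathbb R^{d\times p}$ have i.i.d. $\mathcal N(0,1)$ entries, and
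$$B=f(XF/\sqrt d),\qquad s=\lambda n .$$
The likelihood of the labels $Y\in\mathbb R^n$ is $\mathcal N(Bw,\sigma^2I)$, and the prior is $\pi=\mathcal N(0,\sigma^2s^{-1}I)$. We assume nothing about how $Y$ is actually generated. Let $L_E(w)$ be the average log-loss. The Gibbs posterior at inverse temperature $n$ is
$$P^*=\mathcal N\big(\hat W_\lambda,\ \sigma^2(sI+B^\top B)^{-1}\big),\qquad \hat W_\lambda=(sI+B^\top B)^{-1}B^\top Y .$$
Define
$$\Lambda=\log\det(I+B^\top B/s),\qquad \mathrm{df}=\operatorname{tr}\big[B^\top B(sI+B^\top B)^{-1}\big].\tag{1}$$
Both are unchanged when $B$ is transposed. Gaussian integration gives the KL penalty and the marginal likelihood $m(z^n)$ of the training data:
$$D(P^*\|\pi)=\frac{s|\hat W_\lambda|^2}{2\sigma^2}+\frac{\Lambda-\mathrm{df}}2,\qquad -\log m(z^n)=nL_E(\hat W_\lambda)+\frac{s|\hat W_\lambda|^2}{2\sigma^2}+\frac\Lambda2 .\tag{2}$$

Throughout, $f$ is measurable and $f(\varepsilon)$ has finite moments of all orders. We put
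$$\mu_0=\mathbb Ef(\varepsilon),\qquad \mu_1=\mathbb E[\varepsilon f(\varepsilon)],\qquad \mu_*^2=\mathbb Ef(\varepsilon)^2-\mu_0^2-\mu_1^2,$$
and assume $\mu_*>0$, that is, $f$ is not almost everywhere affine.

### 2.2 Probabilistic Tools

A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part.

**Lemma 1** ([19, Section 3]). *For $Q_i\succeq0$, the polynomial $\det(\sum_iz_iQ_i)$ is stable or identically zero. This property is preserved by the operators $1\pm\partial_{z_i}$ and by setting a variable to a real value.*

The two signs are equivalent under $z\mapsto-z$.

**Lemma 2** ([22]). *If a sum of independent Bernoulli variables has an integer mean, then the mean is a mode.*

By binomial approximation, the sum may also contain an independent Poisson term.

**Lemma 3** ([23]). *If $Q\ge0$ is a polynomial of degree at most $k$ in a Gaussian vector and $\mathbb EQ=1$, then $\mathbb P(Q\le x)\le Ckx^{1/k}$, with $C$ absolute.*

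**Lemma 4** ([24, Theorem 1.1]). *Let $b_1,\dots,b_M\in\mathbb R^N$ be i.i.d., with $K=\mathbb Eb_1b_1^\top$ and $\|(v^\top b_1)^2\|_2\le\kappa\,v^\top Kv$ for all $v$. If $M\ge C\kappa^2N$, then $\sum_ib_ib_i^\top\succeq MK/2$ with probability at least $1-2e^{-cM/\kappa^2}$, with $c,C$ absolute.*

We also use Burkholder's inequality [25] for martingale differences $\xi_j$, and the Gaussian Poincaré inequality in $L^q$ [26] for $g\sim\mathcal N(0,S)$ and smooth $\phi$:
$$\Big\|\sum_j\xi_j\Big\|_q\le C_q\Big(\sum_j\|\xi_j\|_q^2\Big)^{1/2},\tag{3}$$
$$\|\phi(g)-\mathbb E\phi(g)\|_q\le C_q\|S\|^{1/2}\,\big\||\nabla\phi(g)|\big\|_q .\tag{4}$$

## 3 Log-Determinants with Independent Columns

In this section $B$ is any $N\times M$ matrix whose columns are independent copies of a vector $b$. The quantities $\Lambda$ and $\mathrm{df}$ are given by (1), with $s>0$ arbitrary. The vector $b$ need not be centered.

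**Assumption 1.** The matrix $K=\mathbb Ebb^\top$ satisfies $K\succeq c_0I$ and $\operatorname{tr}K\le C_0N$. For all $q\ge2$ and $A\succeq0$,
$$\|b^\top Ab-\operatorname{tr}KA\|_q\le\kappa_q\big(\|A\|\operatorname{tr}KA\big)^{1/2}.$$

For $t>0$, let
$$\gamma_K(t)=\operatorname{tr}\big[tK(I+tK)^{-1}\big],\qquad \Phi_K(t)=\log\det(I+tK)+st-M-M\log\frac{st}M .$$
Since $t\Phi_K'(t)=\gamma_K(t)+st-M$ increases from $-M$ to $\infty$, the function $\Phi_K$ has a unique minimizer $t_K$. Put
$$\Psi_K=\Phi_K(t_K),\qquad \delta_K=\gamma_K(t_K)=M-st_K .$$

**Proposition 1** (proved in Appendix A). *Under Assumption 1 there is $r_*\ge2$, depending only on $c_0$ and $\kappa_2$, with the following property. Let*
$$\Delta'=\begin{cases}1+s+(N-M)_+,&M<r_*N,\\ 1+s+M,&M\ge r_*N,\end{cases}\qquad \mathcal E'=1+\log\Big(1+\frac M{\Delta'}\Big).$$
*Then for all $q\ge2$ and $k\ge1$,*
$$\|\mathrm{df}-\delta_K\|_q\le C\mathcal E',\qquad \|\Lambda-\Psi_K\|_q\le C\mathcal E'+C(\Delta')^{-k}\log(1+N/s),$$
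*where $C$ depends only on $q$, $k$ and the constants in Assumption 1. If $b$ is a polynomial function of a Gaussian vector, the last term can be dropped, with $C$ depending also on the degree.*

The main idea is to reveal the columns one at a time inside $\mathbb Ee^{\Lambda}$. Each column multiplies the conditional expectation by a factor $1+b^\top Ab-\operatorname{tr}KA$. When $m$ columns remain, their exchangeability forces $K^{1/2}AK^{1/2}\preceq I/m$ for every $s$. The variances of the factors therefore sum to at most a multiple of a harmonic series.

## 4 BIC for the RF Model

### 4.1 Random Feature Columns

Given $X$, the columns of the feature matrix are i.i.d. Given $F$, so are its rows. The next result applies to either choice.

**Proposition 2** (proved in Appendix B). *Fix $r_0\ge1$. Let $N\le r_0d$, and let $X\in\mathbb R^{N\times d}$ and $w\in\mathbb R^d$ be independent and standard Gaussian. There is an event $\Omega$ determined by $X$, with $\mathbb P(\Omega^c)\le C_kd^{-k}$ for every $k$, on which the conditional law of $b=f(Xw/\sqrt d)$ satisfies Assumption 1. The constants $c_0,C_0,(\kappa_q),(C_k)$ depend only on $f$ and $r_0$.*

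### 4.2 The Penalty and Its Error

For $\omega>0$, set
$$\delta_1=\frac{\mu_1^2\omega}{1+\mu_1^2\omega/d},\qquad \delta=\mu_*^2\omega+\delta_1 .\tag{5}$$
Since $\delta$ increases from $0$ to $\infty$ with $\omega$, exactly one $\omega$ satisfies
$$s\omega=(n-\delta)(p-\delta),\qquad \delta<\min(n,p).\tag{6}$$
With this $\omega$ and $h(x)=-\log(1-x)-x$, define the penalty
$$\Gamma=\frac12\Big[n\,h\Big(\frac\delta n\Big)+p\,h\Big(\frac\delta p\Big)+d\,h\Big(\frac{\delta_1}d\Big)+\log(1+\mu_0^2\delta)\Big].\tag{7}$$
The error is governed by the distance $\Delta=1+|n-p|+\lambda n$ from the unregularized interpolation threshold. For $k\ge1$, let
$$\mathcal E_0=1+\log\Big(1+\frac{\min(n,p)}\Delta\Big),\qquad \mathcal E_k=\mathcal E_0+\Delta^{-k}\log\Big(1+\frac1\lambda\Big).$$

**Theorem 1** (proved in Appendix C). *Fix $r_0\ge1$ and let $\min(n,p)\le r_0d$. There is an event $\Omega$, not depending on $\lambda$, $\sigma$ or $Y$, such that the following holds for all $q\ge2$ and $k\ge1$, with $C=C(f,r_0,q,k)$. We have $\mathbb P(\Omega^c)\le Cd^{-k}$, and for every $\lambda>0$,*
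$$D(P^*\|\pi)=\frac{\lambda n}{2\sigma^2}|\hat W_\lambda|^2+\Gamma+R,\qquad \|R\,\mathbf 1_\Omega\|_q\le C\mathcal E_k .\tag{8}$$
*More precisely,*
$$\|(\mathrm{df}-\delta)\mathbf 1_\Omega\|_q\le C\mathcal E_0,\qquad \|(\Lambda-2\Gamma-\delta)\mathbf 1_\Omega\|_q\le C\mathcal E_k .\tag{9}$$
*If $f$ is a polynomial, $\mathcal E_k$ can be replaced by $\mathcal E_0$.*

*Sketch of Proof.* Propositions 1 and 2 reduce the problem to two spectral statistics of the kernel $K$. After its mean component is removed, $K$ differs from $\mu_1^2XX^\top/d+\mu_*^2I$ by a matrix of bounded Frobenius norm. Rotation and sign symmetries show that this difference changes both statistics by $O(1)$. A second application of Proposition 1, to the columns of $X$, gives (7). ∎

**Remark 1.** The hypotheses of [1, Theorem 3] give $\mu_0=\mu_1=0$ and $\mu_*=1$, so (6) becomes $s\delta=(n-\delta)(p-\delta)$. In the notation of [1], with $r=p/n$, its solution is $\delta=\lambda n\mathcal F(1/\lambda,r)/4$, and
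$$\Gamma/n=\tfrac12V(1/\lambda,r)-\tfrac\lambda8\mathcal F(1/\lambda,r).$$
Since $\mathcal E_k\le1+2\log(1+1/\lambda)$, that theorem follows from (8) and the Borel–Cantelli lemma. Its error $o(1)$ for $D(P^*\|\pi)/n$ improves to $O_{\mathbb P}(1/n)$.

Theorem 1 leads to the criterion
$$\mathrm{BIC}^\star=L_E(\hat W_\lambda)+\frac\lambda{2\sigma^2}|\hat W_\lambda|^2+\frac{\Gamma+\delta/2}n .$$
This is the $\mathrm{BIC}^+$ of [1] with the penalty (7), and with the loss of one posterior sample replaced by $L_E(\hat W_\lambda)+\delta/(2n)$ to remove sampling noise. By (2) and (9),
$$\big\|\big(n\,\mathrm{BIC}^\star+\log m(z^n)\big)\mathbf 1_\Omega\big\|_q\le C\mathcal E_k .$$

### 4.3 The Interpolation Threshold

The bound $\mathcal E_0$ is largest when $p=n$ and $\lambda\downarrow0$. In this case we can identify the error.

**Theorem 2** (proved in Appendix D). *Let $f$ be a polynomial of degree at least two, and let $p=n\to\infty$ with $n\le r_0d$. Choose $\omega$ in (5) so that $\delta=n$, and put*
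$$\chi_n=n\log(n/\omega)+d\,h(\delta_1/d)+\log(1+\mu_0^2n).$$
*Then $B$ is invertible with probability tending to one, and*
$$\frac{\log|\det B|-\frac12\log(n-1)!-\frac12\chi_n}{\sqrt{\frac12\log n}}\ \Rightarrow\ \mathcal N(0,1).\tag{10}$$
*Equivalently, the limit $R_0=\lim_{\lambda\downarrow0}R$ of the remainder in (8) satisfies*
$$\frac{R_0+\frac14\log n}{\sqrt{\frac12\log n}}\ \Rightarrow\ \mathcal N(0,1).\tag{11}$$

**Remark 2.** Theorem 2 covers the example $f(x)=(x^2-1)/\sqrt2$ of [1], for which $\chi_n=0$. By Fatou's lemma, $\sup_\lambda\|R\mathbf 1_\Omega\|_q\ge(\frac14-o(1))\log n$, so Theorem 1 has the correct order at $p=n$. Moreover, no deterministic replacement for $\Gamma$ has error $o(\sqrt{\log n})$ there uniformly in $\lambda$.

## 5 Discussion

**When the error is bounded.** The error is $O(1)$ whenever $\lambda$ is bounded below. It is also $O(1)$ when $|p/n-1|$ is bounded below and $\lambda\ge\exp(-n^k)$. This includes a prior of fixed variance, for which $\lambda\asymp1/n$.

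**Connection with the classical BIC.** Fix $p$, $d$ and $s$, and let $n\to\infty$. Then (6) gives $1-\delta/p\asymp1/n$, so $\Gamma=\frac p2\log n+O(1)$. Formula (7) thus contains both Schwarz's penalty and the penalty of [1].

**Non-polynomial activations.** Some dependence on $\lambda$ in $\mathcal E_k$ is necessary in general. For $f=\mathrm{sign}$ and $2\le p\le n$, two columns of $B$ coincide with positive probability, and then $R\to-\infty$ as $\lambda\downarrow0$.

**Limitations.** We keep the Gaussian inputs of [1] and do not treat $\min(n,p)\gg d$. We do not identify the law of the bounded remainder, and Theorem 2 is proved only for polynomials.

## Appendix A. Proof of Proposition 1

Let $Z=e^\Lambda$, so that $\mathrm{df}=-s\partial_s\log Z$. We first evaluate $\mathbb EZ$ and then compare $Z$ with it.

### A.1 The expected determinant

We claim that
$$|\log\mathbb EZ-\Psi_K|\le C\mathcal E',\qquad |{-s\partial_s}\log\mathbb EZ-\delta_K|\le1 .\tag{12}$$
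A $k\times k$ minor of $B$ with row set $J$ has second moment $k!\det K_{JJ}$. Expanding $Z$ in squared minors therefore gives
$$\mathbb EZ=M!\,s^{-M}\alpha_M,\qquad\text{where}\quad \sum_k\alpha_kz^k=e^{sz}\det(I+zK).$$
Let $k_i$ be the eigenvalues of $K$. Let $T_t$ be the sum of a Poisson variable of mean $st$ and Bernoulli variables of means $\theta_i=tk_i/(1+tk_i)$, all independent. Then
$$\mathbb P(T_t=k)=\frac{\alpha_kt^k}{e^{st}\det(I+tK)},\qquad \mathbb ET_t=st+\gamma_K(t).$$

Take $t=t_K$. The mean is $M$, which is a mode by Lemma 2. The variance is $v=st+\sum_i\theta_i(1-\theta_i)\le M$. We have $\mathbb P(T_t=M)\asymp(1+v)^{-1/2}$: the lower bound follows from Chebyshev's inequality, and the upper bound from Fourier inversion and $|\mathbb Ee^{\mathrm ixT_t}|\le e^{-v(1-\cos x)}$. Stirling's formula now gives
$$\log\mathbb EZ=\Psi_K+\tfrac12\log\frac M{1+v}+O(1).$$
We bound $v$ from below.

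- If $t\le1$, at least half of the $k_i$ lie in $[c_0,2C_0]$, so $v\ge st+cNt\ge c(st+\gamma_K(t))=cM$.
- If $t>1$, all $\theta_i\ge c$, so $v\ge s+c(N-\delta_K)\ge s+c(N-M)_+$.
- If $M\ge2N$, then also $v\ge st=M-\delta_K\ge M/2$.

Hence $1+v\ge c\min(M,\Delta')$, which proves the first bound in (12).

Since $\partial_s\alpha_M=\alpha_{M-1}$, we have $-s\partial_s\log\mathbb EZ=M-s\alpha_{M-1}/\alpha_M$. Let $t'\ge0$ solve $\mathbb ET_{t'}=M-1$. Lemma 2 at $t'$ and at $t_K$ gives $t'\le\alpha_{M-1}/\alpha_M\le t_K$. Also $s(t_K-t')\le1$, because $\gamma_K$ is increasing. This proves the second bound.

### A.2 The martingale

Let $\mathbb E_j$ denote expectation given $b_1,\dots,b_j$, and write $m=M-j+1$. Put
$$G=sI+\sum_ib_ib_i^\top,\qquad G^{(j)}=G-b_jb_j^\top,\qquad G_{<j}=sI+\sum_{i<j}b_ib_i^\top,$$
$$U_j=\frac{\mathbb E_{j-1}\operatorname{adj}G^{(j)}}{\mathbb E_{j-1}\det G^{(j)}},\qquad A_j=\frac{U_j}{1+\operatorname{tr}KU_j}=\frac{\mathbb E_{j-1}\operatorname{adj}G^{(j)}}{\mathbb E_{j-1}\det G}.$$
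The last equality follows from $\det G=\det G^{(j)}+b_j^\top(\operatorname{adj}G^{(j)})b_j$. The same identity gives
$$\frac{\mathbb E_jZ}{\mathbb E_{j-1}Z}=\frac{1+b_j^\top U_jb_j}{1+\operatorname{tr}KU_j}=1+\xi_j,\qquad \xi_j=b_j^\top A_jb_j-\operatorname{tr}KA_j .\tag{13}$$
Clearly $A_j\succeq0$ and $\operatorname{tr}KA_j\le1$. We bound $\|A_j\|$ in three ways.

First, $(\operatorname{adj}G)b_i=(\operatorname{adj}G^{(i)})b_i$, so
$$(\det G)I=(\operatorname{adj}G)G_{<j}+\sum_{i\ge j}(\operatorname{adj}G^{(i)})b_ib_i^\top .$$
Apply $\mathbb E_{j-1}$ and divide by $\mathbb E_{j-1}\det G$. By exchangeability of $b_j,\dots,b_M$,
$$I=QG_{<j}+mA_jK\qquad\text{for some }Q\succ0.$$
A product of two positive definite matrices has positive eigenvalues. Hence $K^{1/2}A_jK^{1/2}\preceq I/m$, and $\|A_j\|\le1/(c_0m)$.

Second, $G^{(j)}\succeq G_{<j}$ gives $A_j\preceq U_j\preceq G_{<j}^{-1}\preceq I/s$. The matrix $G^{(j)}$ has eigenvalue $s$ with multiplicity at least $(N-M)_+$, so $\operatorname{tr}U_j\ge(N-M)_+/s$. Therefore $\|A_j\|\le1/(s+c_0(N-M)_+)$.

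Third, suppose $M\ge r_*N$. Assumption 1 with $A=vv^\top$ verifies the moment hypothesis of Lemma 4. For $r_*$ large, that lemma applies to the first $\lceil M/2\rceil$ columns. Outside an event of probability $2e^{-cM}$, it gives $\|A_j\|\le\|G_{<j}^{-1}\|\le C/(s+M)$ for all $j>\lceil M/2\rceil$. On the exceptional event, the first two bounds give $\|A_j\|\le C/(1+s)\le CM/(s+M)$. For $j\le\lceil M/2\rceil$ they give $\|A_j\|\le C/(s+M)$ directly.

In all cases $\big\|\,\|A_j\|\,\big\|_q\le C_q/(m+\Delta')$. Assumption 1, applied conditionally, yields
$$\|\xi_j\|_q\le C_q(m+\Delta')^{-1/2}\quad\text{for every }q,\qquad\text{and}\qquad \sum_{m=1}^M\frac1{m+\Delta'}\le\mathcal E' .\tag{14}$$

### A.3 The log-determinant

By (13), $\Lambda-\log\mathbb EZ=\sum_j\log(1+\xi_j)$. With $\log_-=\max(-\log,0)$,
$$|\log(1+\xi_j)-\xi_j|\le\xi_j^2+\log_-(1+\xi_j)\,\mathbf 1\{\xi_j<-1/2\}.$$
By (3), (14) and the triangle inequality, both $\sum_j\xi_j$ and $\sum_j\xi_j^2$ have $L^q$ norm at most $C\mathcal E'$. By Hölder's inequality and (14) with a large exponent, the last term has $L^q$ norm at most
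$$C\,\|\log_-(1+\xi_j)\|_{2q}\,(m+\Delta')^{-k-1}.$$
In general, (13) and $U_j\preceq I/s$ give $\log_-(1+\xi_j)\le\log(1+C_0N/s)$. In the polynomial case, $1+\xi_j$ is conditionally a nonnegative polynomial of mean one, so Lemma 3 gives $\|\log_-(1+\xi_j)\|_{2q}\le C$. Summing over $m$ and using (12) proves both claims about $\Lambda$.

### A.4 The degrees of freedom

We first show that
$$0\preceq-s\partial_sU_j\preceq U_j .\tag{15}$$
For any square matrix $Q$, we have $\mathbb E\det(Q+bb^\top)=(1+\partial_y)\det(Q+yK)|_{y=0}$. Hence, for $x\in\mathbb R^N$,
$$\mathbb E_{j-1}\det(G^{(j)}+zxx^\top)=\prod_{i>j}(1+\partial_{y_i})\det\Big(G_{<j}+zxx^\top+\sum_{i>j}y_iK\Big)\Big|_{y=0}.$$
This nonzero polynomial in $(s,z)$ is stable by Lemma 1. It equals $(1+z\,u(s))\,\mathbb E_{j-1}\det G^{(j)}$, where $u(s)=x^\top U_jx$. Thus $\operatorname{Im}u(s)\le0$ when $\operatorname{Im}s>0$, since otherwise $z=-1/u(s)$ would be a zero in the upper half-plane.

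A real rational function with this property that vanishes at infinity has the form $\sum_ic_i/(s+s_i)$, with $c_i>0$ and $s_i$ real. Here $s_i\ge0$, because $u$ has no pole on $(0,\infty)$. So $0\le-su'(s)\le u(s)$, which is (15).

Put
$$A_j'=\frac{-s\partial_sU_j}{1+\operatorname{tr}KU_j},\qquad v_j=\operatorname{tr}KA_j',\qquad \xi_j'=b_j^\top A_j'b_j-v_j.$$
By (15), $0\preceq A_j'\preceq A_j$. Hence $v_j\in[0,1]$, and $\xi'_j$ also satisfies (14). Differentiating (13) gives
$$\zeta_j:=-s\partial_s\log(1+\xi_j)=\frac{v_j+\xi_j'}{1+\xi_j}-v_j .$$
Both terms on the right lie in $[0,1]$, so $|\zeta_j|\le1$. Rearranging gives $\zeta_j=(\xi_j'-v_j\xi_j)-\xi_j\zeta_j$, and in particular $|\zeta_j|\le|\xi_j'|+2|\xi_j|$.

The terms $\xi_j'-v_j\xi_j$ are martingale differences, and $\|\xi_j\zeta_j\|_q\le C/(m+\Delta')$. Therefore $\|\sum_j\zeta_j\|_q\le C\mathcal E'$. Since $\sum_j\zeta_j=\mathrm{df}+s\partial_s\log\mathbb EZ$, the claim follows from (12). ∎

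## Appendix B. Proof of Proposition 2

Let $x_i$ be the rows of $X$. Put
$$S=XX^\top/d,\qquad \tau_i=|x_i|/\sqrt d,\qquad \rho_{ij}=S_{ij}/(\tau_i\tau_j),\qquad H_{ij}=(\rho_{ij}^2-1/d)\mathbf 1_{i\ne j}.$$
We use the standard bounds $\|\tau_i-1\|_q\le C_qd^{-1/2}$ and $\|\rho_{ij}\|_q\le C_qd^{-1/2}$ for $i\neq j$, and the corresponding sub-Gaussian tails.

The density of $\tau\varepsilon$ relative to that of $\varepsilon$ lies in $L^r$ for some $r>1$. By Hölder's inequality, $f(\tau\varepsilon)$ has all moments, locally uniformly in $\tau>0$. Let $a_k(\tau)$ be its coefficients in the orthonormal Hermite basis. Differentiating the Gaussian density shows that $a_k(\tau)$ and $\mathbb Ef(\tau\varepsilon)^2$ are smooth in $\tau$. Given $X$, the mean $\nu$ and covariance $\Sigma$ of $b$ satisfy
$$\nu_i=a_0(\tau_i),\qquad \Sigma_{ij}=\sum_{k\ge1}a_k(\tau_i)a_k(\tau_j)\rho_{ij}^k,\qquad K=\Sigma+\nu\nu^\top .\tag{16}$$

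**The event $\Omega$.** For $d$ below a large constant, take $\Omega=\emptyset$. Otherwise, split $\{1,\dots,N\}$ into at most $\lceil16r_0\rceil$ blocks of size at most $d/8$. Let $\Omega$ be the event that:

1. $|\tau_i-1|\le d^{-1/3}$ for all $i$, and $|\rho_{ij}|\le d^{-1/2}\log d$ for all $i\ne j$;
2. $I/9\preceq S_{JJ}\preceq4I$ whenever $J$ is a union of at most two blocks;
3. $\|H\|\le1/4$.

This event is invariant under sign changes of the rows of $X$. On it, $\|S\|,\|\rho\|\le C$ and $\operatorname{tr}K\le CN$.

Conditions 1 and 2 fail with probability $O(d^{-k})$ for every $k$, by the tail bounds above and the Gaussian singular value bounds of [27]. For condition 3, fix $i\ne l$ and condition on $x_i,x_l$. The products $H_{ij}H_{jl}$, $j\notin\{i,l\}$, are then independent, with $L^q$ norms $O(d^{-2})$ and mean $2H_{il}/(d(d+2))$. By (3), $\|(H^2)_{il}\|_q\le Cd^{-3/2}$. Also $\|(H^2)_{ii}\|_q\le C/d$. So $\|H\|^4\le\|H^2\|_F^2$ has $L^q$ norm $O(1/d)$ for every $q$, and Markov's inequality applies.

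**The lower bound on $K$.** Fix $X\in\Omega$. Then $\rho^{\circ2}=(1-1/d)I+\mathbf 1\mathbf 1^\top/d+H\succeq I/2$. By the Schur product theorem, $\rho^{\circ k}\succeq I/2$ for all $k\ge2$. Since $\mu_*>0$, some $k\ge2$ has $a_k(1)\ne0$, and then $|a_k(\tau_i)|\ge c$ for all $i$. Each term of the series in (16) is positive semidefinite, so $K\succeq\Sigma\succeq cI$.

**Linear and quadratic forms.** Let $\bar b=b-\nu$. We show that, for every vector $y$ and symmetric matrix $A$,
$$\|y^\top\bar b\|_q\le C_q|y|,\qquad \|\bar b^\top A\bar b-\operatorname{tr}\Sigma A\|_q\le C_q\|A\|_F .\tag{17}$$
Splitting $y$ and $A$ into boundedly many pieces, we may restrict to a union $J$ of at most two blocks. There $b_i=f(g_i)$ with $g\sim\mathcal N(0,S_{JJ})$. By condition 2, we can write $g_i=g_i'+\varepsilon_i/4$, where $g'\sim\mathcal N(0,S_{JJ}-I/16)$ and the $\varepsilon_i$ are i.i.d. standard Gaussians independent of $g'$.

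Write $\bar b=u+v$ with $u=\mathbb E[\bar b\mid g']$. Given $g'$, the $v_i$ are independent and centered. Each $u_i$ is a smooth function of $g_i'$, with derivative $u_i'=4\,\mathbb E[\varepsilon_if(g_i)\mid g']$. The variables $u_i,u_i',v_i$ are bounded in every $L^q$. Hence (4) gives $\|y^\top u\|_q\le C|y|$, and (3) gives $\|y^\top v\|_q\le C|y|$. This proves the first bound in (17).

The same argument, applied to the functions $(f-\nu_i)^2$, handles the diagonal of $A$. If $A$ has zero diagonal and rows $A_{i\cdot}$, then
$$\bar b^\top A\bar b=u^\top Au+2\sum_iv_i\Big((Au)_i+\sum_{l<i}A_{il}v_l\Big).$$
The sum is a martingale for the filtration generated by $g',\varepsilon_1,\varepsilon_2,\dots$. By Hölder's inequality and the linear bounds, its $i$th term has $L^q$ norm at most $C|A_{i\cdot}|$. The $i$th partial derivative of $u^\top Au$ is $2u_i'(Au)_i$, which obeys the same bound. Now (3), (4) and Minkowski's inequality prove (17).

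The first bound in (17) also gives $\Sigma\preceq CI$. Finally, for $A\succeq0$,
$$\|b^\top Ab-\operatorname{tr}KA\|_q^2\le C\big(\|A\|_F^2+|A\nu|^2\big)\le C\|A\|\big(\operatorname{tr}A+\nu^\top A\nu\big)\le C\|A\|\operatorname{tr}KA .\qquad∎$$

## Appendix C. Proof of Theorem 1

For fixed $s$, equations (5)–(7) are symmetric in $n$ and $p$. Transposing $B$ exchanges the roles of $X$ and $F^\top$. So let $\{N,M\}=\{n,p\}$ with $N\le r_0d$, and use the notation of Appendix B. We choose the orientation at the end.

Write $O_*(1)$ for a variable whose product with $\mathbf 1_\Omega$ is bounded in every $L^q$, uniformly in the dimensions and in $s$. We will show that
$$\delta_K=\delta+O_*(1),\qquad \Psi_K=2\Gamma+\delta+O_*(1).\tag{18}$$
Let $t=(M-\delta)/s$, which is deterministic. By (5) and (6),
$$\omega=t(N-\delta),\qquad \mu_*^2t\le\frac\delta{N-\delta}\le(\mu_*^2+\mu_1^2)t .\tag{19}$$

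**Step 1: removing the mean.** By interlacing, $0\le\gamma_K(t)-\gamma_\Sigma(t)\le1$. Since $cI\preceq\Sigma\preceq CI$,
$$\log\frac{\det(I+tK)}{\det(I+t\Sigma)}=\log\big(1+t\nu^\top(I+t\Sigma)^{-1}\nu\big)=\log\Big(1+\frac{t|\nu|^2}{1+t}\Big)+O(1).$$
We have $|\nu-\mu_0\mathbf 1|=O_*(1)$, and $x\mapsto\log(1+x^2)$ is Lipschitz. Also $\delta\asymp Nt/(1+t)$ by (19). The last display therefore equals $\log(1+\mu_0^2\delta)+O_*(1)$.

**Step 2: linearizing the kernel.** Let $K_0=\mu_1^2S+\mu_*^2I$, and let $\phi(x)$ be $\log(1+tx)$ or $tx/(1+tx)$. We claim that
$$\operatorname{tr}\phi(\Sigma)=\operatorname{tr}\phi(K_0)+O_*(1).$$
By (16),
$$\Sigma-K_0=\mu_1(DS+SD)+DSD+D'+E+E' .$$
Here $D$ and $D'$ are diagonal, with entries $a_1(\tau_i)/\tau_i-\mu_1$ and $\sum_{k\ge2}a_k(\tau_i)^2-\mu_*^2$. These are smooth functions of $\tau_i$ that vanish at $1$. The matrices $E$ and $E'$ have zero diagonal, with $E_{ij}=a_2(\tau_i)a_2(\tau_j)\rho_{ij}^2$ and $|E'_{ij}|\le C|\rho_{ij}|^3$ on $\Omega$. Since $N\le r_0d$,
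$$\|D\|_F+\|D'\|_F+\|E\|_F+\sqrt N\|E'\|_F=O_*(1).$$

On $[c,\infty)$, both $\phi'$ and $\phi''$ are bounded uniformly in $t$. Apply Taylor's formula to each pair of eigenvalues of $\Sigma$ and $K_0$, and sum with the squared eigenvector overlaps as weights. With $T=\phi'(K_0)$, this gives
$$\big|\operatorname{tr}\phi(\Sigma)-\operatorname{tr}\phi(K_0)-\operatorname{tr}T(\Sigma-K_0)\big|\le C\|\Sigma-K_0\|_F^2=O_*(1).$$
It remains to bound $\operatorname{tr}T(\Sigma-K_0)$, where $\|T\|\le C$. Two terms are immediate: $|\operatorname{tr}TDSD|\le C\|D\|_F^2$ and $|\operatorname{tr}TE'|\le C\sqrt N\|E'\|_F$.

For $\operatorname{tr}TE$, multiply the rows of $X$ by independent uniform signs $\epsilon_i$. This preserves the law of $X$, the event $\Omega$ and the matrix $E$, and it replaces $T_{ij}$ by $\epsilon_i\epsilon_jT_{ij}$. Applying (3) twice bounds the $L^q$ norm over the signs by $C\|T\circ E\|_F\le C\|E\|_F$. So $\operatorname{tr}TE=O_*(1)$.

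The remaining terms have the form $\sum_iU_{ii}\theta(\tau_i)$, where $U\in\{T,ST\}$ and $\theta$ is smooth with $\theta(1)=0$. We may take $\theta$ compactly supported without changing anything on $\Omega$. Let $\bar U=\operatorname{tr}U/N$, and write
$$\sum_iU_{ii}\theta(\tau_i)=\bar U\sum_i\theta(\tau_i)+\sum_i(U_{ii}-\bar U)\theta(\tau_i).$$
The $\theta(\tau_i)$ are independent, with $L^q$ norms $O(d^{-1/2})$. Their means are $O(1/d)$, because $\mathbb E(\tau_i-1)=-\frac12\mathbb E(\tau_i-1)^2$. Since $\|U\|$ has bounded moments, the first term is $O_*(1)$.

The law of $U$ is invariant under orthogonal conjugation, so concentration on the sphere gives $\|U_{ii}-\bar U\|_q\le CN^{-1/2}$. The second term therefore has $L^q$ norm at most $CN\cdot N^{-1/2}d^{-1/2}\le C$. This proves the claim.

**Step 3: evaluating the linear kernel.** Put $a=t\mu_1^2/(1+t\mu_*^2)$, so that $I+tK_0=(1+t\mu_*^2)(I+aS)$. From (5) and (19),
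$$N-\delta_1=(1+t\mu_*^2)(N-\delta),\qquad d\,\delta_1=a(N-\delta_1)(d-\delta_1).\tag{20}$$
Suppose $\mu_1\ne0$. Apply Proposition 1 to the $d$ Gaussian columns of $X$, with regularization $d/a$. Since $d/a\ge cd$, its error bounds are $O(1)$. By the second identity in (20), its minimizer is $\delta_1/(N-\delta_1)$. Hence
$$\operatorname{tr}(I+aS)^{-1}=N-\delta_1+O_*(1),$$
$$\log\det(I+aS)=-N\log(1-\delta_1/N)+d\,h(\delta_1/d)+O_*(1).$$
These also hold when $\mu_1=0$, since then $a=\delta_1=0$. Combining them with the first identity in (20) and Steps 1–2 gives $\gamma_K(t)=\delta+O_*(1)$ and
$$\log\det(I+tK)=Nh(\delta/N)+\delta+d\,h(\delta_1/d)+\log(1+\mu_0^2\delta)+O_*(1).$$
Since $st-M-M\log(st/M)=Mh(\delta/M)$, we obtain $\Phi_K(t)=2\Gamma+\delta+O_*(1)$.

**Step 4: passing from $t$ to $t_K$.** Let $\eta=t\Phi_K'(t)=\gamma_K(t)-\delta=O_*(1)$. Since $\gamma_K$ is increasing and $\Phi_K$ is convex in $\log t$,
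$$|\delta_K-\delta|=s|t_K-t|\le|\eta|,\qquad 0\le\Phi_K(t)-\Psi_K\le|\eta|\,|\log(t/t_K)| .$$
Assumption 1 and Jensen's inequality give $c_0t_K\le\delta_K/(N-\delta_K)\le C_0t_K$. If $t_K\ge t$, then $\delta_K\le\delta$, and (19) gives $t_K\le Ct$. If $t_K\le t$, the same comparison gives $t\le Ct_K$. This proves (18).

**Step 5: choosing the orientation.** Let $r_*$ be the constant of Proposition 1 for the constants that Proposition 2 supplies at $r_0$.

- If $\max(n,p)\ge r_*\min(n,p)$, take $N=\min(n,p)$. Then $\Delta'\ge\Delta$ and $\mathcal E'\le2$.
- Otherwise, take $N=\max(n,p)\le r_*r_0d$, and use Proposition 2 and (18) with $r_*r_0$ in place of $r_0$. Then $M\le N$, so $\Delta'=\Delta$ and $\mathcal E'=\mathcal E_0$.

In both cases $N/s\le r_*/\lambda$. Proposition 1, applied conditionally on each $X\in\Omega$, together with (18) gives (9) and its polynomial version. Then (2) gives (8). ∎

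## Appendix D. Proof of Theorem 2

Use the notation of Appendix B with $N=M=n$, and let $\ell=\log n$. We work on $\Omega$, whose probability tends to one.

### D.1 Reduction to a sum of variances

As $s\downarrow0$ with $X$ fixed, $t_K\to\infty$ and $st_K\to0$. Also $(1-\delta/n)^2=s\omega/n^2$ by (6). Therefore
$$\Psi_K=\log\det K+n\log(n/s)-n+o(1),\qquad 2\Gamma+\delta=\chi_n+n\log(n/s)-n+o(1).$$
By (18) and Fatou's lemma, $\log\det K=\chi_n+O_*(1)$. When $B$ is invertible, the second expansion also gives
$$2R_0=\log\det BB^\top-\chi_n-n\log n+n.$$
So (10) and (11) are equivalent by Stirling's formula.

Let $Q_j$ be the orthogonal projection onto the complement of the span of $K^{-1/2}b_1,\dots,K^{-1/2}b_{j-1}$. In this appendix, put
$$m=n-j+1,\qquad A_j=K^{-1/2}Q_jK^{-1/2},\qquad \xi_j=b_j^\top A_jb_j/m-1,$$
and let $\mathbb E_j$ condition on $X$ as well. By Lemma 3 and induction, almost surely $Q_j$ has rank $m$ and $1+\xi_j>0$. Gram–Schmidt gives
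$$\det BB^\top=n!\,\det K\prod_j(1+\xi_j).$$

The $\xi_j$ are martingale differences. Since $\|A_j\|\le C$ and $\operatorname{tr}KA_j=m$, Assumption 1 gives $\mathbb E_{j-1}|\xi_j|^q\le C_qm^{-q/2}$. Splitting at $\xi_j=-1/2$ and using Lemma 3 as in Appendix A.3, we get
$$\mathbb E_{j-1}\big|\log(1+\xi_j)-\xi_j+\xi_j^2/2\big|\le Cm^{-3/2}.$$
Also $\sum_j\mathbb E_{j-1}\xi_j^4\le C$, so $\sum_j(\xi_j^2-\mathbb E_{j-1}\xi_j^2)$ is bounded in $L^2$. Hence
$$\sum_j\log(1+\xi_j)=\sum_j\xi_j-\frac12\sum_j\mathbb E_{j-1}\xi_j^2+O_{\mathbb P}(1).$$
It suffices to prove
$$\sum_j\mathbb E_{j-1}\xi_j^2=2\ell+O_{\mathbb P}(\log\ell).\tag{21}$$
Indeed, (21), the fourth moment bound and the martingale central limit theorem [25] give $\sum_j\xi_j/\sqrt{2\ell}\Rightarrow\mathcal N(0,1)$. Then (10) follows from $\log n!-\ell=\log(n-1)!$.

### D.2 The diagonal of $A_j$ is small

Set $s=\lceil n/\ell^4\rceil$. We show that, with probability tending to one,
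$$\max_i(A_j)_{ii}\le C\ell^{-2}\qquad\text{for all }j\text{ with }m\le s.\tag{22}$$
Let $B_0$ consist of the first $n-s$ columns of $B$, and let $r_i$ be its rows. For $m\le s$ we have $A_jB_0=0$, so $A_j\preceq Cs(sI+B_0B_0^\top)^{-1}$. By the Schur complement formula,
$$(A_j)_{ii}\le\frac C{1+r_i^\top U_ir_i},\qquad U_i=\Big(sI+\sum_{l\ne i}r_lr_l^\top\Big)^{-1}.$$

Apply Theorem 1 to $B_0$ with this $s$. By (5) and (6), $x=n-s-\delta$ satisfies $x(x+s)=s\omega\ge cs\delta$. Considering $\delta\le n/2$ and $\delta>n/2$ separately gives $x\ge c\sqrt{sn}$ for large $n$. Since $\mathrm{df}=\delta+O_{\mathbb P}(\ell)$, with probability tending to one,
$$\min_i\operatorname{tr}U_i\ge\operatorname{tr}(sI+B_0^\top B_0)^{-1}=\frac{n-s-\mathrm{df}}s\ge c\ell^2 .$$

Now condition on $F$ instead of $X$. By Proposition 2, with probability tending to one, the i.i.d. rows $r_i$ satisfy Assumption 1 with some matrix $K'$. The matrix $U_i$ is conditionally independent of $r_i$, and $\|U_i\|\le1/s$. Markov's inequality with $q=4$ shows that $r_i^\top U_ir_i<\frac12\operatorname{tr}K'U_i-1$ has probability at most $C/s^2$. Since $n/s^2\to0$ and $K'\succeq cI$, a union bound proves (22).

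### D.3 The fourth cumulant

**Lemma 5.** *Fix $X\in\Omega$ and $1\le m\le n$. If $A\succeq0$, $\|A\|\le C$, $\operatorname{tr}A\le Cm$ and $\max_iA_{ii}\le C\ell^{-2}$, then*
$$\Big|\sum_{i,j,k,l}A_{ij}A_{kl}\operatorname{cum}(\bar b_i,\bar b_j,\bar b_k,\bar b_l)\Big|\le C\big(m/\ell+\ell^2\sqrt m\big),$$
*where the subscripts index the coordinates of one centered column $\bar b$.*

*Proof.* Call $W=D\rho^{\circ e}D'$ an *edge matrix* if $e\ge1$ and $D,D'$ are bounded diagonal matrices. This class is closed under transposition and entrywise products. The entries of $W$ are inner products of bounded vectors, so entrywise multiplication by $W$ is bounded in operator norm. Since $\|\rho\|\le C$, we also get $\|W\|\le C$. By the definition of $\Omega$ and $d\ge n/r_0$, the off-diagonal entries of $W$ are $O(\beta)$, where $\beta=\ell/\sqrt n$.

Using $(AW)_{ii}^2\le A_{ii}(W^\top AW)_{ii}$, we obtain
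$$\|A\|_F^2\le Cm,\qquad \sum_i(AW)_{ii}^2\le Cm/\ell^2,\qquad \|A\circ W\|_F^2\le Cm/\ell^2 .\tag{23}$$

Expand each $\bar b_i$ in its finitely many Hermite components. By the diagram formula [28], the cumulant is a bounded linear combination of boundedly many terms. Each term is a product of entries of edge matrices, one for each edge of a connected simple graph on the four labels $i,j,k,l$. Here each coefficient $a_e(\tau_i)$ is absorbed into an incident edge, and the formula remains valid when indices coincide.

Let $T$ be the sum of one such term against $A_{ij}A_{kl}$. Call an edge between $\{i,j\}$ and $\{k,l\}$ a *cross edge*.

*Case 1: some label, say $j$, has no cross edge.* Then $ij$ is an edge, and summing over $j$ gives $y_i=(AW^\top)_{ii}$. Thus $T=\sum_iy_iz_i$, with $|y|\le C\sqrt m/\ell$ by (23). If $i$ is joined to both $k$ and $l$, then $z$ is the diagonal of $W'A'W''$, where $A'$ is $A$ or $A\circ W'''$. If $i$ is joined to only one of them, then $z=W'y'$, with $y'$ of the same form as $y$. Either way $|z|\le C\sqrt m$, so $|T|\le Cm/\ell$.

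In the remaining cases, the cross edges contain a perfect matching. We may take it to be $ik,jl$, with matrices $W,W'$.

*Case 2: $ij$ or $kl$ is an edge.* The cross edges form a matrix indexed by $((i,j),(k,l))$. It is $W\otimes W'$, multiplied entrywise by at most two matrices of inner products of bounded vectors, so its norm is at most $C$. Then $T$ is its bilinear form on two matrices of Frobenius norm $O(\sqrt m)$, one of which has the form $A\circ W''$. By (23), $|T|\le Cm/\ell$.

*Case 3: there is exactly one further edge, a cross edge, say $il$.* Then
$$T=\sum_{i,l}W''_{il}(AW')_{il}(WA)_{il}.$$
The terms with $i=l$ contribute $O(m/\ell^2)$ by (23). The others contribute $O(\beta m)$.

*Case 4: the graph consists of all four cross edges.* Then $T=\sum_{k,l}A_{kl}\,x_{kl}^\top Ay_{kl}$, where $x_{kl}(i)=W_{ik}W''_{il}$ and $y_{kl}(j)=W'''_{jk}W'_{jl}$. For $k\ne l$, each of these products has an off-diagonal factor, so $|x_{kl}|,|y_{kl}|\le C\beta$. These terms contribute at most $C\beta^2n\|A\|_F\le C\ell^2\sqrt m$. The vectors $x_{kk}$ and $y_{kk}$ are the columns of two edge matrices $V,V'$. The terms with $k=l$ therefore contribute at most
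$$C\ell^{-2}\|A^{1/2}V\|_F\|A^{1/2}V'\|_F\le Cm/\ell^2.\qquad∎$$

### D.4 Proof of (21)

Suppose that (22) holds, and let $A=A_j$ with $m\le s$. The vector $v=K^{-1/2}\nu$ satisfies $|v|\le1$, so $|A\nu|\le C$. By (17),
$$\operatorname{Var}(b^\top Ab)=\operatorname{Var}(\bar b^\top A\bar b)+O(\sqrt m).$$
The variance on the right equals $2\operatorname{tr}(A\Sigma)^2$ plus the cumulant sum of Lemma 5. Since $K^{-1/2}\Sigma K^{-1/2}=I-vv^\top$,
$$\operatorname{tr}(A\Sigma)^2=\operatorname{tr}(Q_j-Q_jvv^\top Q_j)^2\in[m-1,m].$$
Consequently,
$$\mathbb E_{j-1}\xi_j^2=\frac2m+O\Big(\frac1{m\ell}+\frac{\ell^2}{m^{3/2}}\Big).$$
Summing over $\ell^4\le m\le s$ gives $2\ell+O(\log\ell)$. The remaining values of $m$ contribute $O(\log\ell)$, since $\mathbb E_{j-1}\xi_j^2\le C/m$. This proves (21) and Theorem 2. ∎
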